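# Adaptive Whitening of Any Linear Covariance Structure on Most Dimensions From Few Samples, With Applications to Simultaneous Diagonalization

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how many observations are needed to whiten a $d\times d$ covariance matrix $A$ that lies in a known, but otherwise arbitrary, linear space of dimension $q$. We assume known bounds $I\preceq A\preceq\kappa I$ and a variance condition that holds for independent observations of a Gaussian vector or of a mixture of independent sources with bounded kurtosis. For any $r\ge1$, a one-pass, polynomial-time algorithm finds, with high probability, a subspace of codimension at most $r$ and whitens $A$ on it to spectral error $\epsilon$. It uses $O((1+q/r)(\log2\kappa+\epsilon^{-2})\,\ell)$ observations, where $\ell$ is logarithmic in $d$, $\log 2\kappa$ and the inverse failure probability. At fixed accuracy, $1+q/d$ observations times logarithmic factors therefore whiten 99 percent of the dimensions, whereas the sample covariance needs order $d$. For Gaussian data and small $\epsilon$, we give two lower bounds. The factor $q/r$ is necessary for some structures when it lies between a constant multiple of $\log^3 2d$ and $d$. For whitening all dimensions, the algorithm is minimax optimal up to logarithmic factors for every structure containing $I$, provided that $\kappa\ge12$ and a Cramér–Rao variance parameter is at least $\log^3 2d$. Applications include simultaneous diagonalization and the near-far problem for arrays of arbitrary geometry.

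**Index Terms**—Adaptive whitening, structured covariance, generalized eigen-decomposition, near-far problem, sample complexity.

## 1 Introduction

Chatterjee and Roychowdhury [5] diagonalize a pencil $(A,B)$ online by running two recursions side by side. The first,

$$W_k=W_{k-1}+\eta_k(I-W_{k-1}A_kW_{k-1}),\tag{1}$$

learns a whitening matrix from observations $A_k$ of $A$. The second extracts eigenvectors from the whitened observations of $B$. Their analysis is asymptotic, and they leave finite-sample performance open. Yet their application, a receiver that must hear a distant user beside a nearby one, is judged by how few bits it needs for training. We study how small the number of observations can be when the receiver uses the linear structure of $A$.

### 1.1 Need for Whitening From Few Samples

A matrix $W$ with $d$ rows *whitens $A$ with error $\epsilon$* if

$$\|W^TAW-I\|\le\epsilon\tag{2}$$

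in the spectral norm. If $W$ has $d-r$ columns, we say that $r$ dimensions are *discarded*. Condition (2) demands relative accuracy: a weak direction must be learned as precisely as a strong one.

Without structure, order $d$ observations $A_k=\mathbf x_k\mathbf x_k^T$ are needed. For Gaussian data they also suffice, whatever the condition number $\kappa$; the familiar form of this fact in array processing is the $2d$ rule of Reed, Mallett and Brennan [12].

Suppose now that $A$ belongs to a known linear space $V$ of dimension $q$. Each observation supplies $d$ numbers, so a parameter count suggests $q/d$ observations. The obstacle is ill-conditioning. Orthogonal projection of the sample covariance onto $V$ can spread errors from strong directions into weak ones, and its general error bound costs a factor $\kappa^2$ in sample size. The remedy is to project in whitened coordinates, but these are what we are trying to find.

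### 1.2 Examples of Linear Structure

In synchronous code-division access, user $u$ has a known $d\times p$ matrix $C_u$ of delayed codes and an unknown channel $\mathbf h_u$. The covariance is a multiple of $I$ plus $\sum_uC_u\mathbf h_u\mathbf h_u^TC_u^T$. With at most $d$ users, $q/d=O(p^2)$.

For a calibrated antenna array receiving uncorrelated plane waves, $A$ is extremely close to a space whose dimension is governed by the aperture. This holds for any sensor positions and any number of interferers (Section 4.2).

In pattern analysis, a covariance with a known pattern of zeros has $q/d$ comparable to the average number of nonzero entries in a row. Variance-component models are also linear, and every linear structure remains linear after a known linear feature map.

### 1.3 State of the Art Methods for Structured Covariances

Anderson [1] introduced iteratively weighted projection for linear covariance models and proved its asymptotic efficiency. Maximum likelihood [3] and covariance matching [11] are the standard methods in signal processing. The likelihood is not concave. Zwiernik, Uhler and Richards [17] give conditions under which it can be maximized by hill climbing, when the sample size exceeds a constant multiple of $d$.

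Guarantees with far fewer than $d$ observations are known for special structures. For Toeplitz matrices, Eldar et al. [7] bound the error relative to $\|A\|$, and Tian and Yao [14] obtain relative accuracy under regularity conditions on the spectral density. Group symmetry [13] and Kronecker product structure [8] can also be exploited. These arguments depend on the particular structure.

For general $V$, the aggregation method of Yang and Barron [16] gives Kullback–Leibler risk $q/n$ from $n$ Gaussian observations, up to logarithms. It uses a net of size exponential in $q$. Moreover, when $q/n$ is large, that risk bound does not identify a subspace on which (2) holds.

To our knowledge, no earlier result whitens most dimensions of an arbitrary ill-conditioned linear structure from about $q/d$ observations, even with unlimited computation.

### 1.4 The Loading Algorithm

We first whiten $A+\sigma I$ for large $\sigma$, which is easy, and then halve $\sigma$ repeatedly. As in (1), each observation is whitened by the current estimate before it is used.

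This alone is not enough, because some directions can have very large estimation variance. We therefore add a second, matrix-valued loading, proportional to a computable bound on that variance. In whitened coordinates the matrix in this bound always has trace $q$. A log-determinant argument then shows that the loading affects only a few directions.

Under the assumptions of Section 2, we obtain the following results.

1) Up to logarithms, $(1+q/r)\epsilon^{-2}$ observations give (2) with at most $r$ discarded dimensions (Theorem 1). Two structured sequences can be diagonalized simultaneously in the same sense (Theorem 2).
2) The Kullback–Leibler rate $q/n$ is attained in polynomial time, up to logarithms, once $n$ exceeds a polylogarithmic threshold (Theorem 3).
3) For Gaussian data, the sample sizes in Theorem 1 are optimal up to logarithms in the ranges stated in Corollaries 2 and 3.

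Several ingredients come from earlier work. The weighted projection is Anderson's [1]. Gradual preconditioning from a crude bound is used in private covariance estimation [9]. The matrix loading plays a role similar to the leverage-reducing row weights of Cohen et al. [6]. The robust average is due to Catoni [4] and Minsker [10]. Our contribution is the loading recursion and its analysis for arbitrary $V$.

Section 2 gives the whitening algorithm and its proof. Section 3 treats generalized eigenvectors and receivers. Section 4 contains lower bounds and examples, and Section 5 concludes.

## 2 Adaptive Whitening and a Finite-Sample Proof

All matrices are real; complex data are handled by stacking real and imaginary parts. We write $\preceq$ for the semidefinite order and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between statements.

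Let $V$ be a known space of symmetric $d\times d$ matrices, of dimension $q\ge1$.

DEFINITIONS. *For positive definite $P$, let $E_1,\dots,E_q$ be a basis of $P^{-1/2}VP^{-1/2}$ that is orthonormal for the trace inner product. Let $\Pi_P$ be the orthogonal projection onto this space, and put*

$$\Gamma(P)=\sum_iE_i^2,\qquad \Sigma(P)=P^{1/2}\Gamma(P)P^{1/2},\qquad \nu(P)=\|\Gamma(P)\|.$$

These do not depend on the basis, and $\nu$ is unchanged by scaling $P$. The identity on which the proof rests is

$$\operatorname{tr}\big(P^{-1}\Sigma(P)\big)=\operatorname{tr}\Gamma(P)=q.\tag{3}$$

For $n$ Gaussian observations, $2\Gamma(A)/n$ is the expected square of the whitened error of an estimator that meets the Cramér–Rao bound at $A$. Without structure, $\nu(A)=(d+1)/2$.

ASSUMPTION (A1). *$I\preceq A\preceq\kappa I$ for a known $\kappa$, and $\|A-X\|_F\le\zeta\le1/100$ for some $X\in V$.*

ASSUMPTION (A2). *Conditionally on the earlier observations, the symmetric matrix $A_k$ has mean $A$ and satisfies*

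$$\operatorname{Var}\big(\operatorname{tr}(MA_k)\big)\le K\|A^{1/2}MA^{1/2}\|_F^2$$

*for every symmetric $M$, where $K\ge1$ is known.*

Exact structure is the case $\zeta=0$. To illustrate A2, let $A_k=\mathbf x_k\mathbf x_k^T$ with independent copies of $\mathbf x=F\mathbf s$. Suppose that the entries of $\mathbf s$ are independent, with mean zero, variance one and fourth moment at most $\mu_4$. For $N=F^TMF$,

$$\operatorname{Var}(\mathbf s^TN\mathbf s)\le2\sum_{i\ne j}N_{ij}^2+(\mu_4-1)\sum_iN_{ii}^2,\qquad \|N\|_F=\|A^{1/2}MA^{1/2}\|_F.$$

Thus $K=\max(2,\mu_4-1)$. In particular, $K=2$ for any number of binary or Gaussian sources in Gaussian noise.

Let $\psi(t)=\operatorname{sign}(t)\log(1+|t|+t^2/2)$, applied to a symmetric matrix through its eigenvalues. From a weight $P$ and the next $b$ observations, form

$$Z_k=\Pi_P\big(P^{-1/2}A_kP^{-1/2}\big),\qquad \mathcal E(P,b,\theta)=P^{1/2}\Big[\frac1{b\theta}\sum_k\psi(\theta Z_k)\Big]P^{1/2}.\tag{4}$$

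The inputs of the algorithm are a budget $\beta\ge1$, an accuracy $\epsilon\in(0,1]$ and a failure probability $\delta\in(0,1)$. Set

$$J=\lceil\log_2(2\kappa)\rceil,\qquad \ell=\log\frac{2d(2J+1)}\delta,\qquad \sigma_j=2^{-j}\kappa,$$

$$\theta=\frac1{300K\beta},\qquad \tau=\frac{3K\theta}2=\frac1{200\beta},\qquad b=\Big\lceil\frac{50\ell}\theta\Big\rceil.$$

**Step 1.** Start from $P_0=2\kappa I$ and $G_0=0$.

**Step 2.** For $j=0,\dots,2J-1$, compute $\hat A_j=\mathcal E(P_j,b,\theta)$ and update

$$G_{j+1}=\tfrac14G_j+\tau\Sigma(P_j),\qquad P_{j+1}=\tfrac32\big(\hat A_j+\sigma_{j+1}I+G_{j+1}\big).\tag{5}$$

**Step 3.** Let $r_j$ count the eigenvalues of $P_j^{-1}G_j$ above $1/4$. Choose $j\in\{J,\dots,2J-1\}$ with the smallest $r_j$, and write $P=P_j$, $G=G_j$. Let $\mathcal S_1$ be spanned by the eigenvectors of $P^{-1}G$ with eigenvalue at most $1/4$. Let $\mathcal S_2$ be spanned by those of $P^{-1}\Sigma(P)$ with eigenvalue at most $7\beta$. Put $\mathcal S=\mathcal S_1\cap\mathcal S_2$.

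**Step 4.** Compute $\hat A=\mathcal E(P,\lceil b/\epsilon^2\rceil,\epsilon\theta)$. Return a matrix $W$ whose columns form a basis of $\mathcal S$ with $W^T\hat AW=I$.

The algorithm reports failure if a matrix that must be positive definite is not. Each observation is read once. We use exact arithmetic and count a symmetric eigen-decomposition as $O(d^3)$ operations. The cost is then $O(qd^2+d^3)$ per observation and $O(qd^3+q^2d^2)$ per block.

The first lemma is the argument of [10], with the variance retained as a matrix.

LEMMA 1. *Let A1 and A2 hold, and let $P\succeq A$ be determined by earlier observations. For any integer $b\ge1$ and any $\theta>0$, with conditional probability at least $1-2de^{-\ell}$,*

$$\pm\big(\mathcal E(P,b,\theta)-A\big)\preceq\Big(\theta+\frac\ell{b\theta}+\zeta\Big)P+\frac{K\theta}2\Sigma(P).\tag{6}$$

PROOF. Moments of $Z_k$ are taken conditionally on the observations before $A_k$. Put $\tilde A=P^{-1/2}AP^{-1/2}\preceq I$. The mean of $Z_k$ is $M=\Pi_P\tilde A$. Since $P\succeq I$, A1 gives $\|M-\tilde A\|_F\le\zeta$. Hence $M^2\preceq2I$.

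Write $Z_k=\sum_i\xi_iE_i$. Because $\|P^{-1/2}A^{1/2}\|\le1$, A2 gives

$$\operatorname{Var}\Big(\sum_ic_i\xi_i\Big)\le K\Big\|\sum_ic_iE_i\Big\|_F^2=K\sum_ic_i^2.$$

Rotating the basis so that the $\xi_i$ are uncorrelated, we obtain

$$E[(Z_k-M)^2]\preceq K\Gamma(P),\qquad E[Z_k^2]\preceq S:=K\Gamma(P)+2I.\tag{7}$$

For real $t$ we have $e^{\pm\psi(t)}\le1\pm t+t^2/2$. Operator monotonicity of the logarithm and $\log(I+X)\preceq X$ therefore give

$$\log E\,e^{\pm\psi(\theta Z_k)}\preceq\pm\theta M+\theta^2S/2.$$

For fixed symmetric $H$ and random symmetric $Y$, Lieb's concavity theorem implies $E\operatorname{tr}e^{H+Y}\le\operatorname{tr}\exp(H+\log Ee^Y)$; see [15]. Applying this to one observation at a time yields

$$E\operatorname{tr}\exp\Big(\pm\sum_k\big(\psi(\theta Z_k)-\theta M\big)-b\theta^2S/2\Big)\le d.$$

By Markov's inequality, both exponents are $\preceq\ell I$ except with probability $2de^{-\ell}$. Divide by $b\theta$, add the bias $\zeta I$, and multiply on both sides by $P^{1/2}$. ∎

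The recursion (5) follows a moving target. Define

$$U_j=A+\sigma_jI,\qquad T_j=U_j+G_j.$$

LEMMA 2. *Let A1 and A2 hold. With probability at least $1-4Jde^{-\ell}$,*

$$T_j\preceq P_j\preceq2T_j\qquad\text{for }0\le j\le2J.\tag{8}$$

PROOF. The case $j=0$ follows from A1. Suppose that (8) holds at $j$. Then $P_j\succeq A$, so Lemma 1 applies. The coefficient of $P_j$ in (6) is at most

$$\frac1{300}+\frac1{50}+\frac1{100}<\frac1{24}.$$

Since $U_{j+1}\succeq U_j/2$, we also have

$$P_j\preceq2T_j\preceq8\big(U_{j+1}+G_j/4\big).\tag{9}$$

Consequently (6) gives

$$\pm(\hat A_j-A)\preceq\tfrac13\big(U_{j+1}+G_j/4\big)+\tfrac13\tau\Sigma(P_j)=\tfrac13T_{j+1}.$$

As $P_{j+1}=\frac32(T_{j+1}+\hat A_j-A)$, this proves (8) at $j+1$. A union bound over the $2J$ blocks finishes the proof. ∎

The loading $G_j$ may be very large in some directions. Loading those directions changes $\Gamma$ and can force further loading elsewhere. The next lemma bounds the extent of this cascade.

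Let $g_{j,1}\ge\dots\ge g_{j,d}\ge0$ be the eigenvalues of $U_j^{-1}G_j$, and put

$$F_j=\log\det(U_j^{-1}T_j)=\sum_i\log(1+g_{j,i})\ge0.$$

LEMMA 3. *Let A1 and (8) hold. The index $j$ chosen in Step 3 satisfies*

$$r_j\le128\tau q,\qquad F_j\le16J\tau q.$$

*Moreover, $\mathbf w^TP\mathbf w\le6\,\mathbf w^TA\mathbf w$ for all $\mathbf w\in\mathcal S_1$.*

PROOF. Fix any $j<2J$ and let $T'=U_{j+1}+G_j/4$, so that $T_{j+1}=T'+\tau\Sigma(P_j)$. By concavity of $\log\det$, followed by (9) and (3),

$$\log\det T_{j+1}\le\log\det T'+\tau\operatorname{tr}\big(T'^{-1}\Sigma(P_j)\big)\le\log\det T'+8\tau q.$$

Since $U_{j+1}^{-1}\preceq2U_j^{-1}$,

$$\log\det(U_{j+1}^{-1}T')=\log\det\big(I+\tfrac14G_j^{1/2}U_{j+1}^{-1}G_j^{1/2}\big)\le\sum_i\log(1+g_{j,i}/2).$$

On a subspace of dimension $r_j$, the quadratic form of $G_j$ exceeds that of $P_j/4\succeq(U_j+G_j)/4$. There it also exceeds that of $U_j/3$. By the Courant–Fischer theorem, at least $r_j$ of the $g_{j,i}$ exceed $1/3$. For $g\ge1/3$,

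$$\log(1+g)-\log(1+g/2)\ge\log(8/7)>1/8.$$

Combining these estimates gives

$$F_{j+1}\le F_j-r_j/8+8\tau q.\tag{10}$$

Since $F_0=0$, every $F_j$ is at most $16J\tau q$. Since $F_{2J}\ge0$, summing (10) gives $\sum_{j<2J}r_j\le128J\tau q$. The smallest of the last $J$ terms is thus at most $128\tau q$.

For the chosen index, $\sigma_j\le1/2$, so $U_j\preceq\frac32A$. If $\mathbf w\in\mathcal S_1$, then

$$\mathbf w^TP\mathbf w\le2\mathbf w^TU_j\mathbf w+2\mathbf w^TG\mathbf w\le3\mathbf w^TA\mathbf w+\tfrac12\mathbf w^TP\mathbf w.$$

This is the last claim. ∎

The following lemma shows that nothing is discarded when the variance is moderate along the path $A+\sigma I$.

LEMMA 4.

1) *If $U$ is positive definite and $U\preceq P\preceq aU$, then $\Sigma(P)\preceq a^2\Sigma(U)$ and $\nu(P)\le a^2\nu(U)$.*
2) *If (8) holds and $\nu(A+\sigma I)\le\beta$ for all $\sigma\in[0,\kappa]$, then $\mathcal S=\mathbb R^d$.*

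PROOF. Give $V$ the inner product $\langle X,Y\rangle_P=\operatorname{tr}(P^{-1}XP^{-1}Y)$, and define $\langle\cdot,\cdot\rangle_U$ likewise. Choose a basis $X_i$ that is orthonormal for $U$ and orthogonal for $P$. From $P^{-1}\succeq U^{-1}/a$ we get $\langle X_i,X_i\rangle_P\ge a^{-2}$. Hence

$$\Sigma(P)=\sum_i\frac{X_iP^{-1}X_i}{\langle X_i,X_i\rangle_P}\preceq a^2\sum_iX_iU^{-1}X_i=a^2\Sigma(U)\preceq a^2\nu(U)P.$$

This proves 1).

For 2), we show by induction that $G_j\preceq U_j/4$. This is true at $j=0$. If it is true at $j$, then $U_j\preceq P_j\preceq\frac52U_j$. By 1),

$$\Sigma(P_j)\preceq7\beta U_j\preceq7\beta P_j.$$

It follows that

$$G_{j+1}\preceq\Big(\frac1{16}+\frac7{200}\Big)U_j\preceq\frac18U_j\preceq\frac14U_{j+1}.$$

Thus $G_j\preceq P_j/4$ and $\Sigma(P_j)\preceq7\beta P_j$ at every stage, so $\mathcal S_1=\mathcal S_2=\mathbb R^d$. ∎

THEOREM 1. *Let $V$ be any space of dimension $q$, and let A1 and A2 hold with $\zeta\le\epsilon/100$. The algorithm uses at most*

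$$CK\beta\,\ell\,\big(J+\epsilon^{-2}\big)\tag{11}$$

*observations. With probability at least $1-\delta$:*

1) *$|\mathbf w^T(\hat A-A)\mathbf w|\le\frac\epsilon3\mathbf w^TA\mathbf w$ for all $\mathbf w\in\mathcal S$, and $\|W^TAW-I\|\le\epsilon$.*
2) *Fewer than $q/\beta$ dimensions are discarded.*
3) *No dimension is discarded if $\nu(A+\sigma I)\le\beta$ for all $\sigma\in[0,\kappa]$.*

PROOF. The number of observations is $2Jb+\lceil b/\epsilon^2\rceil$, which gives (11). With probability at least $1-(2J+1)2de^{-\ell}=1-\delta$, (8) holds and the estimate of Step 4 satisfies Lemma 1.

For $\mathbf w\in\mathcal S$, the definition of $\mathcal S_2$ gives

$$|\mathbf w^T(\hat A-A)\mathbf w|\le\epsilon\Big(\frac1{300}+\frac1{50}+\frac1{100}+\frac7{600}\Big)\mathbf w^TP\mathbf w=0.045\,\epsilon\,\mathbf w^TP\mathbf w.$$

By Lemma 3, this is at most $\frac\epsilon3\mathbf w^TA\mathbf w$. So $\hat A$ is positive definite on $\mathcal S$. The eigenvalues of $W^TAW$ lie between $(1+\epsilon/3)^{-1}$ and $(1-\epsilon/3)^{-1}$, which proves 1).

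By Lemma 3, $\mathcal S_1$ has codimension at most $0.64\,q/\beta$. By (3), $\mathcal S_2$ has codimension at most $q/(7\beta)$. The sum is below $q/\beta$, which proves 2). Part 3) is Lemma 4. ∎

Taking $\beta=\max(1,q/r)$ gives the bound in the abstract. Taking $\beta=\max(1,100q/d)$ retains at least 99 percent of the dimensions.

## 3 Adaptive Computation of Generalized Eigenvectors and Receivers

Let $\{B_k\}$ be a second sequence, with mean $B$, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $A^{-1}B$. We proceed as follows.

**Step 1.** Run the algorithm of Section 2 on both sequences concurrently. This gives $(\hat A,\mathcal S_A)$ and $(\hat B,\mathcal S_B)$.

**Step 2.** Find a basis matrix $\Phi$ of $\mathcal S_A\cap\mathcal S_B$ with $\Phi^T\hat A\Phi=I$ and $\Phi^T\hat B\Phi=\hat\Lambda$, where $\hat\Lambda$ is diagonal with decreasing entries $\hat\lambda_i$.

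THEOREM 2. *Let both sequences satisfy the hypotheses of Theorem 1, with spaces of dimensions $q_A$ and $q_B$. With probability at least $1-2\delta$, the matrix $\Phi$ has $d-r$ columns, where $r<(q_A+q_B)/\beta$, and*

$$\|\Phi^TA\Phi-I\|\le\epsilon,\qquad \|\hat\Lambda^{-1/2}\Phi^TB\Phi\hat\Lambda^{-1/2}-I\|\le\epsilon,$$

$$(1-\epsilon)\lambda_{i+r}\le\hat\lambda_i\le(1+\epsilon)\lambda_i\qquad(1\le i\le d-r).$$

*If both matrices meet the condition in part 3) of Theorem 1, then $r=0$.*

PROOF. Apply Theorem 1 twice. Codimensions are subadditive, and part 1) gives the two norm bounds. On the intersection, the Rayleigh quotients of the estimated and true pencils differ by a factor of at most $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$ in either direction. The $i$th eigenvalue of the true pencil restricted to a subspace of codimension $r$ lies in $[\lambda_{i+r},\lambda_i]$. The Courant–Fischer theorem completes the proof. ∎

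If $B$ is known, take $\hat B=B$ and $\mathcal S_B=\mathbb R^d$.

When $r>0$, the principal eigenvector itself may be lost. We therefore also give an estimate on the whole space, with a bound on its total error.

Given $n$ observations, set $\delta=1/20$. Run Steps 1–3 of Section 2 with the largest $\beta$ for which they use at most $n/2$ observations. Let $\bar Z$ be the ordinary average of the matrices $Z_k$ in (4) over the remaining observations, with the selected weight $P$. Write $[X]$ for $X$ with its eigenvalues clipped to $[1/6,1]$, and return

$$Q=P^{1/2}[\bar Z]P^{1/2}.$$

The matrix $Q$ need not belong to $V$.

THEOREM 3. *Let A1 and A2 hold, with $n\ge CKJ\ell$ and $\zeta\le n^{-1/2}$. With probability at least $0.9$, we have $A\preceq6Q$ and*

$$\|Q^{-1/2}AQ^{-1/2}-I\|_F^2\le CKJ\ell\,\frac qn,\tag{12}$$

$$\mathrm{KL}\big(N(0,A)\,\|\,N(0,Q)\big)\le CKJ^2\ell\,\frac qn.\tag{13}$$

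PROOF. Here $\beta\ge1$ and $\tau\le CKJ\ell/n$. With probability at least $0.95$, (8) holds. Then $Q\succeq P/6\succeq A/6$.

Put $\tilde A=P^{-1/2}AP^{-1/2}$ and $\tilde Q=[\bar Z]$. The matrices $Z_k-M$ are martingale differences, so (7) and (3) give

$$E\|\bar Z-\tilde A\|_F^2\le2Kq/n+\zeta^2\le3Kq/n.$$

Clipping is the Frobenius projection onto a convex set, and so does not increase distances. By Markov's inequality, with conditional probability at least $0.95$,

$$\|\tilde Q-[\tilde A]\|_F^2\le60Kq/n.\tag{14}$$

We have $\tilde A\preceq I$. By Lemma 3, at most $r_j$ eigenvalues of $\tilde A$ are below $1/6$, so $\|\tilde A-[\tilde A]\|_F\le\sqrt{r_j}/6$. The matrices $Q^{-1}A$ and $\tilde Q^{-1}\tilde A$ have the same eigenvalues. Hence the norm in (12) is at most

$$6\|\tilde A-\tilde Q\|_F\le\sqrt{r_j}+6\sqrt{60Kq/n}.$$

Since $r_j\le128\tau q$, this proves (12).

Next, let $t_i\ge1/6$ be the eigenvalues of $\tilde Q^{-1}[\tilde A]$. Because $\tilde A\preceq[\tilde A]$, twice the divergence in (13) satisfies

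$$\operatorname{tr}(\tilde Q^{-1}\tilde A)-d-\log\det(\tilde Q^{-1}\tilde A)\le\sum_i(t_i-1-\log t_i)+\log\det\big(\tilde A^{-1}[\tilde A]\big).$$

By $t-1-\log t\le(t-1)^2/t$ and (14), the sum is at most $CKq/n$.

The last term equals $\sum_i\max\{0,\log(\pi_i/6)\}$, where $\pi_i$ are the eigenvalues of $A^{-1}P$ in decreasing order. From $P\preceq2T_j$ and $U_j\preceq\frac32A$ we get $\pi_i\le3(1+g_{j,i})$. The term is therefore at most $F_j\le16J\tau q$, which proves (13). ∎

Consider now the near-far problem. Let $\mathbf x=\sum_us_u\mathbf a_u+\mathbf e$, where the symbols $s_u$ have mean zero and variance one, and are uncorrelated with each other and with the zero-mean noise $\mathbf e$. Let $\rho_u$ be the signal-to-interference-plus-noise ratio of user $u$ under the filter $Q^{-1}\mathbf a_u$, and let $\rho_u^*$ be the best ratio over all linear filters. Only the direction of $\mathbf a_u$ is needed to attain $\rho_u$.

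COROLLARY 1. *On the event of Theorem 3, for any number of users,*

$$\sum_u\Big(\frac1{1+\rho_u}-\frac1{1+\rho_u^*}\Big)\le CKJ\ell\,\frac qn.$$

PROOF. A filter with ratio $\rho$ has mean-square symbol error $1/(1+\rho)$ after optimal scaling, and the optimal filter is $A^{-1}\mathbf a_u$. Let $D=A^{1/2}Q^{-1}A^{1/2}-I$. The excess mean-square error of the unscaled filter $Q^{-1}\mathbf a_u$ is $\|DA^{-1/2}\mathbf a_u\|^2$, and this bounds the $u$th term. Since $\sum_u\mathbf a_u\mathbf a_u^T\preceq A$, the total is at most $\|D\|_F^2$, which is the left side of (12). ∎

## 4 Lower Bounds and Data Models

### 4.1 Lower Bounds

In this subsection the observations are independent $N(0,A)$ vectors, and algorithms have unlimited time and memory. We use one published inequality [2]: if $E_i$ are symmetric, $g_i$ are independent standard normal variables, and $v^2$ is the spectral norm of the covariance matrix of the entries of $\sum g_iE_i$, then

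$$E\Big\|\sum_ig_iE_i\Big\|\le C\Big(\Big\|\sum_iE_i^2\Big\|^{1/2}+v\log^{3/2}(2d)\Big).\tag{15}$$

For orthonormal $E_i$ we have $v=1$. By Jensen's inequality, the same bound holds for random signs, with a larger constant.

THEOREM 4. *There is an absolute constant $c_0>0$ with the following property. Let $A_0\in V$ be positive definite, and let $\gamma_1\ge\dots\ge\gamma_d$ be the eigenvalues of $\Gamma(A_0)$. Fix $1\le s\le d$, and put*

$$\omega=\gamma_1+\log^3(2d),\qquad H=\gamma_1+\dots+\gamma_s.$$

*Suppose that $n\ge\omega$ and $0\le r\le c_0H/\omega$. For every algorithm using $n$ observations, there is $A\in V$ with $\frac12A_0\preceq A\preceq\frac32A_0$ such that, with probability greater than $1/3$, the algorithm discards more than $r$ dimensions or has error greater than $c_0\sqrt{H/(sn)}$.*

PROOF. We use Assouad's method. After a change of coordinates, $A_0=I$. Let $R$ be the orthogonal projector onto the top $s$ eigenvectors of $\Gamma(I)$. Choose the orthonormal basis $E_i$ of $V$ so that

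$$\Big\|\sum_ic_iE_iR\Big\|_F^2=\sum_it_ic_i^2.$$

Then $t_i\ge0$ and $\sum_it_i=\operatorname{tr}(R\,\Gamma(I))=H$.

By (15) and Markov's inequality, the set

$$\mathcal G=\Big\{\xi\in\{\pm1\}^q:\Big\|\sum_i\xi_iE_i\Big\|\le C_1\sqrt\omega\Big\}$$

contains at least 99 percent of the cube, for an absolute $C_1$. For $\xi\in\mathcal G$, define

$$A_\xi=I+h\sum_i\xi_iE_i,\qquad h=\frac{c_1}{\sqrt n},\qquad c_1=\min\Big(\frac1{35},\frac1{2C_1}\Big).$$

Then $\|A_\xi-I\|\le1/2$. If two members of $\mathcal G$ differ in one coordinate, the Kullback–Leibler divergence between their $n$-sample laws is at most $24nh^2$. By Pinsker's inequality, their total variation distance is at most $0.1$.

For each $i$, the pairs in $\mathcal G$ that differ only in coordinate $i$ cover at least 98 percent of the cube. On each pair, any estimator $\hat\xi$ errs in that coordinate with average probability at least $0.45$. Put

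$$L=\sum_it_i\mathbf 1\{\hat\xi_i\ne\xi_i\}.$$

Averaging shows that $E_\xi L\ge0.44H$ for some $\xi\in\mathcal G$. As $L\le H$, for this $\xi$ we have

$$\Pr\nolimits_\xi(L\ge0.1H)\ge0.34/0.9>1/3.\tag{16}$$

Let $\epsilon=c_0\sqrt{H/(sn)}$, which is at most $1/2$ for $c_0\le1/2$. Given the output $W$, let $\hat\xi$ be the first member of $\mathcal G$ whose matrix is whitened by $W$ with error $\epsilon$, and choose it arbitrarily if there is none.

Suppose that the algorithm succeeds on $A_\xi$, and put $\Delta=A_\xi-A_{\hat\xi}$. For $\mathbf w=W\mathbf y$,

$$|\mathbf w^T\Delta\mathbf w|\le2\epsilon\|\mathbf y\|^2\le4\epsilon\,\mathbf w^TA_\xi\mathbf w\le6\epsilon\|\mathbf w\|^2.$$

These vectors fill a subspace of codimension at most $r$. So at most $2r$ eigenvalues of $\Delta$ exceed $6\epsilon$ in absolute value. All of them are bounded by $2C_1h\sqrt\omega$. Since $R$ has rank $s$,

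$$4h^2L=\|\Delta R\|_F^2\le36s\epsilon^2+8C_1^2rh^2\omega\le\Big(\frac{36c_0^2}{c_1^2}+8C_1^2c_0\Big)h^2H.$$

For small $c_0$ this forces $L<0.1H$. By (16), the algorithm fails with probability greater than $1/3$. ∎

The first consequence determines the cost of whitening all dimensions, structure by structure.

COROLLARY 2. *Let $I\in V$, $\kappa\ge12$ and $\epsilon\le c$. Put $\mathcal C=\{A\in V:I\preceq A\preceq\kappa I\}$ and $\nu^*=\max_{\mathcal C}\nu$, and suppose that $\nu^*\ge\log^3(2d)$. Let $n^*$ be the least sample size with which some algorithm whitens every $A\in\mathcal C$ in all $d$ dimensions, with error $\epsilon$ and probability at least $2/3$. Then, with $\delta=1/3$ in $\ell$,*

$$c\,\nu^*\epsilon^{-2}\le n^*\le C\nu^*\ell\,(J+\epsilon^{-2}).$$

PROOF. If $A\in\mathcal C$, then $(A+\sigma I)/(1+\sigma)\in\mathcal C$. Theorem 1 with $\beta=\nu^*$ thus gives the upper bound.

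For the lower bound, let $A$ attain $\nu^*$ and put $A_0=2I+A/2$. Since $\frac25A_0\preceq A\preceq2A_0$, Lemma 4 gives $\nu(A_0)\ge\nu^*/25$. Since $\kappa\ge12$, every member of $V$ between $A_0/2$ and $3A_0/2$ lies in $\mathcal C$.

Apply Theorem 4 with $s=1$, $r=0$ and $n=\lfloor c_0^2\nu(A_0)/\epsilon^2\rfloor$. The condition $n\ge\omega$ holds for small $\epsilon$, because $\omega\le26\nu(A_0)$. The conclusion extends to smaller $n$, since observations can be ignored. ∎

The second consequence shows that the factor $q/r$ in Theorem 1 cannot be improved in general.

COROLLARY 3. *Let $1\le r\le cd$, $Cr\log^3(2d)\le q\le rd$ and $\epsilon\le c$. There is a space of dimension at most $q$ for which whitening with error $\epsilon$, at most $r$ discarded dimensions and probability $2/3$ requires $cq/(r\epsilon^2)$ observations in the worst case, even for $\kappa=3$.*

PROOF. Let $s=r\lceil6/c_0\rceil$ and $m=\lfloor(q-1)/s\rfloor$. The hypotheses give $s,m\le d/2$ and $m\ge\log^3(2d)$.

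Form a bipartite graph with $s$ left vertices and $d-s$ right vertices. Join left vertex $i$ to right vertices $i,\dots,i+m-1$, modulo $d-s$. Left degrees equal $m$, and right degrees are at most $m$. Let $V$ be spanned by $I$ and the symmetric matrices supported on the edges.

Then $\Gamma(I)$ is diagonal, with entries equal to half the degree plus $1/d$. Hence $H\ge sm/2$ and $\omega\le3m$, so $r\le c_0H/\omega$. Apply Theorem 4 with $A_0=2I$ and $n=\lfloor c_0^2m/(2\epsilon^2)\rfloor$. ∎

### 4.2 Two Data Models

**Tridiagonal covariance.** Ill-conditioning can make discarding essential even in a simple model. Let $V$ consist of the tridiagonal matrices, so that $q=2d-1$ and $\nu(I)\le2$.

Take $A=I+d^5\mathcal L$, where $\mathcal L$ is the Laplacian of the path on $d$ vertices, and let $\mathbf u=\mathbf 1/\sqrt d$. Then $A\mathbf u=\mathbf u$, and all other eigenvalues of $A$ lie in $[4d^3,5d^5]$. For diagonal $X$ of trace zero, put $E=A^{-1/2}XA^{-1/2}$. We have

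$$\mathbf u^TE\mathbf u=0,\qquad \|E\mathbf u\|^2\ge\frac{\|X\|_F^2}{5d^6}.$$

The compression of $E$ to $\mathbf u^\perp$ has squared Frobenius norm at most $\|X\|_F^2/(16d^6)$. Thus $\|E\|_F^2\le3\|E\mathbf u\|^2$ on a space of dimension $d-1$, which gives

$$\nu(A)\ge\mathbf u^T\Gamma(A)\mathbf u\ge(d-1)/3.$$

Let $\kappa=5d^5$ and fix a small $\epsilon$. By Corollary 2, whitening all dimensions requires $\Omega(d)$ observations. By Theorem 1, whitening 99 percent of them requires only $O(\log^2d)$.

**Arrays of arbitrary geometry.** Place $m$ omnidirectional sensors at known points $\mathbf p_a\in\mathbb R^3$. Let the array have diameter $D$, in units of the wavelength divided by $2\pi$. Uncorrelated circular Gaussian plane waves in unit white noise have covariance entries

$$\delta_{ab}+\int_{S^2}e^{i(\mathbf p_a-\mathbf p_b)^T\mathbf z}\,d\mu(\mathbf z),$$

where $\mu$ is an unknown positive measure of mass at most $\kappa$.

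Replace the exponential by its Taylor polynomial of degree less than $N$. Each entry changes by at most $\kappa D^N/N!$. Polynomials of degree less than $N$ on the sphere form a space of dimension $N^2$, so the truncated integral depends linearly on $N^2$ real moments of $\mu$. After passing to real coordinates, with $d=2m$, A1 holds with

$$q=O\big((D+\log(d\kappa/\zeta))^2\big).$$

Suppose that $m$ is at least a constant multiple of $D^2$, as for sensors covering a curved surface at fixed spacing. At fixed accuracy, Theorem 1 then whitens 99 percent of the dimensions from a number of independent snapshots polylogarithmic in $d$ and $\kappa$. No shift invariance of the array is used, and the number and separation of the interferers are unrestricted.

## 5 Concluding Remarks

Under A1 and A2, every $q$-dimensional linear covariance structure can be whitened on most dimensions from about $1+q/d$ observations, up to logarithmic factors, in one pass and polynomial time. The algorithm identifies the dimensions that it cannot yet whiten and keeps their errors from spreading. For Gaussian data, in the range of Corollary 2, the cost of whitening the remaining dimensions is set by the Cramér–Rao quantity $\nu^*$.

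The results have limits. The cost per observation is higher than that of (1), the constants have not been optimized, and we report no experiments. Assumption A2 excludes overlapping windows treated as separate observations. We do not know whether the factor $\log\kappa$ is necessary, or whether it can be removed by revisiting the data.
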